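# Explicit Optimal Monotone Encodings with Error Correction and Near-Linear-Time Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(n,d)$-monotone encoding represents the subsets of $[n]$ of size at most $d$ by distinct binary strings, in such a way that enlarging a subset only turns zeros into ones. It allows a set to be kept on write-once memory with no record of the order of insertions. Alon and Hod proved by the probabilistic method that the optimal length is $\Theta(d\log(2n/d))$. The explicit encodings of Moran, Naor and Segev and of Ngo, Porat and Rudra have lengths $d\cdot\mathrm{polylog}\,n$ and $(d\log n)^{1+o(1)}$.

This paper closes the gap, up to a large absolute constant, for all $n$ and $d$ and for any number of errors. (1) We show that the optimal length of a monotone encoding correcting $r$ bit errors is $t=\Theta(d\log(2n/d)+dr)$. (2) We attain this length with a deterministic encoder and decoder that need no advice and run in time $t\cdot\mathrm{polylog}\,n$. (3) We obtain deterministic, history-independent, error-correcting storage on write-once memory in optimal space, with time $t\cdot\mathrm{polylog}\,n$ per operation.

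## 1 Introduction

A *write-once memory* starts as a string of zeros, and a bit that has been set to one cannot be reset. Suppose that up to $d$ items from a universe $[n]$ arrive one at a time. The memory should determine the set $S$ received so far, and should reveal nothing about the order of arrival. The standard example is an electronic ballot box [10, 11]. For a deterministic scheme, this means that the memory holds $f(S)$, where $f$ is injective and $S\subseteq S'$ implies $f(S)\le f(S')$ in every coordinate. Such a map is an *$(n,d)$-monotone encoding*.

The first goal is short length. Counting gives the lower bound $\Omega(d\log(2n/d))$. Group testing suggests letting $f(S)$ be a union of fixed codewords, but for large $n$ this needs $\Omega(d^2\log n/\log d)$ bits [7]. Moran, Naor and Segev [11] asked for the optimal length, and Alon and Hod [1] proved that the counting bound has the right order.

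The second goal is explicitness. The proof in [1] is probabilistic, although that paper gives an explicit encoding of length $2\log n+O(1)$ for $d=2$. The underlying set families can be derandomized in time $n^{O(d)}$ [6]. The explicit scheme of [11] has length $d\cdot\mathrm{polylog}\,n$.

The third goal is fast encoding and decoding, even when $n$ is exponential in the length $t$. Ngo, Porat and Rudra [12] used efficiently decodable list disjunct matrices to obtain explicit encodings of length $(d\log n)^{1+o(1)}$ with $\mathrm{poly}(t)$-time algorithms. Cheraghchi and Nakos [5] later gave optimal list disjunct matrices with near-linear decoding time, by a randomized construction.

The fourth goal, introduced in [12], is to correct errors in the memory. This paper meets all four goals at once.

### 1.1 Optimal Encodings and Our Main Results

Our main result is Theorem 15:

> For all $n\ge2$, $1\le d\le n$ and $r\ge0$, there is an $(n,d)$-monotone encoding of length $t=O(d\log(2n/d)+dr)$ that corrects $r$ arbitrary bit errors. It is encoded and decoded deterministically, without advice, in time $t\cdot\mathrm{polylog}\,n$.

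To our knowledge, no explicit encoding of optimal length was known for general $d$, even with $r=0$ and with $\mathrm{poly}(n)$ time allowed.

The earlier constructions stack selectors, tracing families or list disjunct matrices, and their length is limited by the best explicit versions of these objects. We do not improve those objects. We use known suboptimal expanders, but only to allocate memory to long blocks of data, where their overhead is negligible. Most of the work goes into cutting a set into such blocks monotonically.

### 1.2 Applications and Other Results

The length above is optimal for every $r$, even when errors only turn zeros into ones (Proposition 4). In particular, the term $dr$ is necessary. Corollaries 21 and 22 of [12] state bounds in which $r$ has coefficient $\log d$ and $\log d\cdot\log\log n$, so they cannot hold as stated for large $r$. This objection does not concern the case $r=0$. A separate problem in the error analysis of [12] was noted in [5].

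Section 6 gives the application to history-independent storage.

## 2 Error-Correcting Monotone Encodings

Logarithms are binary, and $\log^{(k)}$ is the $k$-fold iterated logarithm. Sets are ordered by inclusion and strings coordinatewise. An *error* is a bit flip in either direction.

**Definition 1.** *An $(n,d,e)$-encoding of length $t$ is a monotone map $f$ from the subsets of $[n]$ of size at most $d$ to $\{0,1\}^t$, with a decoder that recovers $S$ from $f(S)$ after at most $e$ errors.*

We need a variant that stores only part of the information about each element. A *labelled set* consists of pairs $(x,\lambda)$ with distinct *keys* $x\in\{0,1\}^b$ and arbitrary *labels* $\lambda\in\{0,1\}^w$. Let $\mathrm{seq}(S)$ be the list of its labels in lexicographic order of their keys.

**Definition 2.** *A $(b,d,w)$-sequence encoding is a monotone map from labelled sets of size at most $d$ to binary strings of a fixed length, with a decoder that recovers $\mathrm{seq}(S)$ after at most $w$ errors.*

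The keys need not be recoverable. Labelling each key by itself turns a $(b,d,b)$-sequence encoding into a $(2^b,d,b)$-encoding.

A map of length $t$ is *efficient* if it is computed and decoded deterministically in time $t\cdot\mathrm{polylog}\,n$ on a word RAM, including all preprocessing. Here $n$ is the universe size of the final encoding. Apart from repetition, every step below is used with $b,w,e=O(\log n)$ and with sets of size $\mathrm{poly}(n)$. Decoders are clocked, so the time bound holds on every input.

**Blocks.** A monotone map $f$ tolerating $e$ errors extends to two further values, $\bot$ below all sets and $\top$ above them. Encode $\bot$ by all zeros, $\top$ by all ones, and $S$ by $1^{2e+1}0^{2e+1}f(S)$. We call the result a *block*. It is monotone and tolerates $e$ errors.

**Ladders.** Let $\theta$ be a power of two, and let $f_j$ encode sets of size at most $2^j$, for $0\le j\le\log\theta$. The *ladder* of a set $S$ of any size has one block for each $j$, in increasing order. Block $j$ holds $\bot$ if $|S|\le2^{j-1}$, holds $\top$ if $|S|>2^j$, and holds $f_j(S)$ otherwise. The ladder is monotone, and it can be decoded when $|S|\le\theta$. All its ones lie in blocks with $2^j<2|S|$.

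**Proposition 3.** *Let $e\ge1$.*

*(a) An $(n,d,e)$-encoding of length $t$ gives an $(n,d,r)$-encoding of length $(2\lfloor r/e\rfloor+1)t$.*

*(b) Let $\phi$ be any $s$-bit function of (labelled) sets of size at most $d$. There is a monotone map of length $O(d(s+e))$ from which $\phi(S)$ can be recovered after $e$ errors.*

*(c) If $\phi$ is monotone and has $H\ge2$ bits, then length $O(H\log H+de)$ suffices.*

*Proof.* (a) Repeat each bit $2\lfloor r/e\rfloor+1$ times. After $r$ errors, fewer than $e$ majorities are wrong.

(b) Use blocks $0,\dots,d$. Block $i$ holds $\bot$ if $|S|<i$ and $\top$ if $|S|>i$. If $|S|=i$, it holds $\phi(S)$ in a binary code of length $O(s+e)$ that corrects $e$ errors in polynomial time [9]. This is monotone because distinct sets of equal size are incomparable.

(c) Let $k=\lceil\log(H+1)\rceil$, and repeat each bit of $\phi(S)$ exactly $2k+1$ times. At most $\lfloor e/k\rfloor$ majorities are wrong. A binary BCH syndrome that corrects this many errors has at most $e$ bits. Store it by (b). Syndrome decoding takes time $H\cdot\mathrm{poly}(e,k)$. ∎

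Part (b) is essentially the copy-over method of [10]. We use it only with $s=O(\log n)$, where it is efficient.

## 3 Intuition behind the Conversion Procedures

Optimal encodings for tiny universes can be found by exhaustive search. We reduce to that case in a constant number of steps, each of which loses a constant factor.

When $d$ is much smaller than the length of an item, the universe is easy to shrink. As in [12], cut the items into short pieces and store the set of pieces seen at each position. The table saying which pieces belong together is short enough for Proposition 3(b).

The harder task is to shrink $d$. We would like to split the binary trie of $S$ into subtrees of about $\theta$ elements and encode each separately. But memory used for any *subset* of $S$ remains used for $S$, and different subsets call for different splits.

We therefore cover the trie *fractionally*. A node stores a few Reed–Solomon symbols of each element below it, in sorted order. This is where sequence encodings enter. The number of symbols at a node only grows with $S$, the total is small, and the symbols at several ancestors of an element combine to determine it. Small subtrees that hang off a populous path are stored in full.

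It remains to allocate memory to the nodes. The name of a node can be as long as its data, which makes known expanders too expensive. However, these nodes form a tree with few leaves. We hash them to short addresses with Parvaresh–Vardy codes, and retry with a new seed after each collision. The total number of retries is controlled by the number of leaves.

Passing unresolved items to a smaller structure, as we do in Theorem 5 and Lemma 8, is an idea from [11, 1]. Recovering a set one prefix at a time is standard; see [5].

## 4 Bounds

**Proposition 4.** *An $(n,d)$-monotone encoding that corrects $r$ flips from zero to one has length at least $\max\{\log\binom{n}{\le d},\,d(r+1)\}=\Omega(d\log(2n/d)+dr)$.*

*Proof.* The first bound follows from injectivity. For the second, take a chain $S_0\subset\dots\subset S_d$. The string $f(S_{i+1})$ has at least $r+1$ more ones than $f(S_i)$, since otherwise errors could turn $f(S_i)$ into it. ∎

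The same chain argument is used for group testing in [4, Lemma 3]. Next we give a matching existential bound. The case $e=0$ is due to [1].

**Theorem 5.** *For all $1\le d\le n$ and $e\ge0$, there is an $(n,d,e)$-encoding of length $O(d\log(2n/d)+de)$.*

*Proof.* The usual random bipartite graph has left side $[n]$, left degree $D=\Theta(\log(2n/d)+e)$ with $D>4e$, and $O(dD)$ right vertices, and satisfies $|\Gamma(X)|\ge\frac{15}{16}D|X|$ whenever $|X|\le2d$. Define
$$\Lambda(S)=\{x:|\Gamma(x)\cap\Gamma(S)|\ge D/2\},\qquad S'=\{x\in S:|\Gamma(x)\cap\Gamma(\Lambda(S)\setminus\{x\})|\ge D/2\}.$$
Both sets are monotone in $S$, and $S\subseteq\Lambda(S)$.

The set $S$ together with $d$ further elements of $\Lambda(S)$ would violate expansion. Hence $|\Lambda(S)|<2d$. It follows that at most $dD/4$ edges leaving $\Lambda(S)$ share their right endpoint with another such edge, so $|S'|\le d/2$.

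Encode $S$ by the indicator vector of $\Gamma(S)$, followed by a recursive encoding of $S'$ with parameter $\lfloor d/2\rfloor$. The lengths sum to the stated bound.

Suppose the encodings of $S$ and $U$ are within distance $2e$. By induction $S'=U'$. Since $2e<D/2$, we have $U\subseteq\Lambda(S)$. Any $x\in S\setminus U$ has at least $D/2$ neighbors in $\Gamma(U)\subseteq\Gamma(\Lambda(S)\setminus\{x\})$. Then $x\in S'=U'\subseteq U$, a contradiction. By symmetry $S=U$. ∎

For $n=2^g$ and $e\le g+1$, exhaustive search finds these encodings and their decoding tables in time $2^{2^{O(2^g)}}$. This is $O(b)$ when $g\le\log^{(4)}b$.

## 5 Constructions

We use two known families of expanders.

**Theorem 6 ([3, Theorem 7.3]; see also [2, Proposition 7]).** *For each $\kappa\ge2$ there is a power of two $D(\kappa)=2^{O(\log^3\kappa)}$ with the following property. Write $D=D(\kappa)$. For every $M\ge1$ there is a map $\Gamma:\{0,1\}^\kappa\times[D]\to[O(MD)]$, computable in time $\mathrm{poly}(\kappa)$, such that $|\Gamma(X\times[D])|\ge\frac34D|X|$ whenever $|X|\le M$.*

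Taking disjoint copies of the right side makes $D$ independent of $M$ and at least two.

**Theorem 7 ([8, Theorem 3.3] with $h=2$).** *Let $q$ be a power of two and $s,m\ge1$. There is a map $G:\mathbb F_q^s\times\mathbb F_q\to\mathbb F_q^m$, computable in time $\mathrm{poly}(s,m,\log q)$, such that every $A\subseteq\mathbb F_q^s$ with $|A|\le2^m$ satisfies*
$$\sum_{\sigma\in\mathbb F_q}\bigl(|A|-|G(A,\sigma)|\bigr)\le sm|A|.$$

All our fields have characteristic two, so the required irreducible polynomials can be found in deterministic polynomial time [13].

An element of a set $X$ *collides* under a map $h$ if another element of $X$ has the same image. At most $2(|X|-|h(X)|)$ elements collide. An element that collides still does so when $X$ grows.

### 5.1 Monotone Memory Allocation

An *array* is a set $X\subseteq\{0,1\}^\kappa$ of addresses, each with a $W$-bit content. An array grows when addresses are added or content bits are set.

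**Lemma 8.** *There is $Q=Q(\kappa)=2^{O(\log^6\kappa)}$ such that the following hold for at most $M$ addresses.*

*(a) Arrays have an efficient monotone map of length $O(M(W+Q))$ in which every content bit is copied to a position of its own. These positions can be computed from $X$.*

*(b) Address sets $X$ have an efficient monotone encoding of length $O(M\kappa Q)$, with no error correction.*

*Proof.* (a) Choose $\kappa^*=O(\kappa)$ so that $D=D(\kappa^*)$ satisfies $\kappa+\log^2D\le\kappa^*$. All addresses are padded to $\kappa^*$ bits. Put $\rho=\log D$ and $Q=D^\rho$, and round $W$ up to a multiple of $Q$. We proceed in rounds, each with its own memory and its own map $\Gamma$ from Theorem 6.

Round $i=0,\dots,\rho-1$ receives at most $M(D/2)^i$ addresses with contents of $W/D^i$ bits. Cut each content into $D$ pieces, and OR piece $j$ of address $x$ into slot $\Gamma(x,j)$. At most half of the pairs $(x,j)$ collide. These pairs, with their pieces, form the next array. Round $i$ uses $O(MW/2^i)$ bits.

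We are left with at most $M'$ addresses and contents of $W'$ bits, where $M'W'=MW/D$. In each further round, OR the *whole* content of $x$ into all $D$ slots $\Gamma(x,j)$. Pass $x$ on only if all its pairs collide. The number of addresses at least halves each time, so these rounds use $O(M'DW')=O(MW)$ bits in total.

The arrays passed on and the slots are monotone. Each content bit eventually lies in a slot with no collision, and all collisions are determined by $X$. There is at most one evaluation of $\Gamma$ per bit of memory, up to a constant factor, and collisions are found by sorting.

(b) For each $\mu<\kappa$, store by (a) the array whose addresses are the length-$\mu$ prefixes of $X$. The empty prefix is always included. The two content bits of a prefix say which of its one-bit extensions are prefixes of $X$. Decode in order of increasing $\mu$. ∎

For a given $b$, write $\ell=\lfloor\log b\rfloor+1$. A *tree* is a nonempty prefix-closed set of binary strings of length at most $b$. A *dyadic interval* is a set $\{i2^k+1,\dots,(i+1)2^k\}\subseteq[b]$. Every interval in $[b]$ is the disjoint union of at most $2\ell$ maximal dyadic intervals. For an initial interval, $\ell$ suffice.

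Fix $K\ge1$, put $m=\lceil\log2K\rceil$, and let $q$ be a power of two. For a node $u$ and a seed $\sigma\in\mathbb F_q$, define
$$h_\sigma(u)=\bigl(G(u_J,\sigma)\bigr)_J .$$
Here $J$ ranges over the maximal dyadic intervals in $\{1,\dots,|u|\}$, the substring $u_J$ is viewed in $\mathbb F_q^{|J|}$, and $G$ comes from Theorem 7.

**Lemma 9.** *Let $T$ be a tree with at most $K$ leaves. For each $\sigma$, let $X_\sigma\subseteq T$ consist of nodes of a single depth. At most $F=2Kbm\ell$ pairs $(u,\sigma)$ have the property that $u$ collides in $X_\sigma$ under $h_\sigma$.*

*Proof.* Fix a dyadic interval $J$. Let $k_p$ count the leaves $z$ with $|z|\ge\max J$ and $z_J=p$. Put $A_\tau=\{p:k_p\ge\tau\}$. Then $\sum_{\tau\ge1}|A_\tau|=\sum_pk_p\le K$.

Transform $X_\sigma$ into $h_\sigma(X_\sigma)$ by hashing one interval at a time. Just before $J$ is hashed, at most $k_p$ members of the current set have entry $p$ at $J$. This is because distinct nodes of equal depth lie above distinct leaves.

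In each fiber of $G(\cdot,\sigma)$, select a value $p$ with largest $k_p$. Hashing $J$ is injective on the members whose entry is selected. So this step reduces the size of the set by at most
$$\sum_{p\text{ not selected}}k_p=\sum_{\tau\ge1}\bigl(|A_\tau|-|G(A_\tau,\sigma)|\bigr).$$
By Theorem 7, the sum of this quantity over all $\sigma$ is at most $|J|mK$. The dyadic intervals have total length at most $b\ell$. Hence $\sum_\sigma(|X_\sigma|-|h_\sigma(X_\sigma)|)\le F/2$. ∎

A *payload* is an infinite binary string with finitely many ones. Its *size* is the position of its last one, or zero if it has none.

**Theorem 10.** *Suppose each (labelled) set $S$ of size at most $d$ is assigned a tree $T(S)$ with at most $K$ leaves, and payloads $y_u(S)$, $u\in T(S)$, of total size at most $P$. Suppose the tree and the payloads are monotone in $S$. Let $P,e\ge1$ and $N=16KbP$. Then there is a monotone map of length*
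$$O(P+de)+Kb\cdot2^{O((\log\log N)^6)}$$
*from which, after $e$ errors, one recovers $T(S)$ exactly and the payloads with at most $e$ errors in total. Given the tree and the payloads, the map is efficient.*

*Proof.* Let $q$ be the least power of two that is at least $(b+1)P(F+1)$. Identify the triples $\sigma=(\mu,i,j)$ with $0\le\mu\le b$, $1\le i\le P$ and $1\le j\le F+1$ with distinct elements of $\mathbb F_q$. A pair $(\sigma,h_\sigma(u))$ fits in
$$\kappa=(1+\ell m)\log q=O(\log^3N)$$
bits. Let $Q=Q(\kappa+2)$ and $W=\kappa^2Q$. Cut each payload into as few $W$-bit *cells* as cover its ones, using at least one cell per node.

*Addresses.* Let $X_{\mu,i,1}$ be the set of nodes of depth $\mu$ with at least $i$ cells. Let $X_{\mu,i,j+1}$ consist of the nodes that collide in $X_{\mu,i,j}$ under $h_{(\mu,i,j)}$. By Lemma 9, the sets with third index at least two have total size at most $F$. They are nested, so every $X_{\mu,i,F+2}$ is empty.

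An *attempt* is a pair $(u,\sigma)$ with $u\in X_\sigma$, and its *address* is $(\sigma,h_\sigma(u))$. The last attempt of each cell has an address that no other attempt has. The number of attempts is at most
$$M=\lceil P/W\rceil+K(b+1)+F.$$

*Encoding.* Each attempt $(u,(\mu,i,j))$ ORs cell $i$ of $u$ into the content of its address. Store this array by Lemma 8(a).

The attempt also contributes up to four pairs (address, flag) to a *header* set. One flag is always present. The others are present when $u0\in T(S)$, when $u1\in T(S)$, and when $u$ has more than $i$ cells, respectively. Lemma 8(b) encodes the header in $H=O(M\kappa Q)$ bits. Protect these bits by Proposition 3(c).

By induction on $j$, every $X_{\mu,i,j}$ is monotone in $S$. Hence so are the array and the header. Since $\log H=O(\log N)=O(\kappa)$, the total length is $O(MW+de)$. This gives the stated bound, because $m\ell W=2^{O((\log\log N)^6)}$.

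*Decoding.* Recover the header exactly. It gives the address set, and so locates every content bit. Now proceed by induction on $(\mu,i)$, starting from the root. Given $X_{\mu,i,1}$, compute all the sets $X_{\mu,i,j}$. For each node, read the flags and the content at the address of its last attempt. The flags determine $X_{\mu,i+1,1}$ and, when $i=1$, also $X_{\mu+1,1,1}$. Distinct payload bits are read from distinct positions, so at most $e$ of them are wrong.

Both algorithms evaluate one hash per attempt, so they are efficient. ∎

### 5.2 A Monotone Fractional Cover

Let $b\ge2$ be a power of two, let $R=2\ell^2$, and let $2\le\theta\le d$. Consider a set $S$ of at most $d$ keys in $\{0,1\}^b$. For a binary string $u$, let $S_u$ consist of the elements whose keys begin with $u$, and put $c(u)=|S_u|$. Write $\bar u$ for the sibling of $u$.

Let $T$ consist of the root and all $u$ with $c(u)\ge\theta$. This tree is monotone in $S$ and has depth less than $b$. It has at most $d/\theta$ leaves, and each leaf $z$ has $c(z)<2\theta$.

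A *segment* is a maximal downward path in $T$ in which every node but the last has exactly one child in $T$. The segments partition $T$, and there are at most $2d/\theta$ of them.

Put $\beta(\mathrm{root})=\theta$, and $\beta(u)=\min(\theta,c(\bar u))$ for the other $u\in T$. The first node of each segment has $\beta=\theta$. The siblings of the remaining nodes lie outside $T$ and have disjoint subtrees. Therefore
$$\sum_{u\in T}\beta(u)\le3d.\tag{1}$$

The next lemma rounds $\beta$ to small integers while preserving monotonicity.

**Lemma 11.** *There are integer weights $0\le\omega(v)\le8R$ for $v\in T$, computable in time $d\cdot\mathrm{poly}(b)$, such that:*

*(i) each $\omega(v)$ is nondecreasing in $S$;*

*(ii) $\sum_v\omega(v)\le60Rd/\theta$;*

*(iii) on each segment that ends at a leaf, the nodes $v$ with $c(v)\le4\theta$ have total weight at least $3R$.*

*Proof.* Put $\eta=\theta/(4\ell)$ and $\gamma=\theta/(6R)=\eta/(3\ell)$.

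For $z\in T$ and $1\le\mu\le|z|$, let $\beta_z(\mu)$ be the value of $\beta$ at the length-$\mu$ prefix of $z$. Set $\beta_z(\mu)=0$ for larger $\mu$. For an interval $I$, write $\beta_z(I)=\sum_{\mu\in I}\beta_z(\mu)$ and $\psi_z(I)=\min(\eta,\beta_z(I))$. For a dyadic interval $I$ with halves $I_0,I_1$, define
$$\alpha_z(I)=\psi_z(I_0)+\psi_z(I_1)-\psi_z(I)=\max\{0,\ \psi_z(I_0)+\psi_z(I_1)-\eta\}.$$
The second expression shows that $\alpha_z(I)$ is nondecreasing in $S$, lies in $[0,\eta]$, and vanishes unless $\beta_z(I)>\eta$. The first expression telescopes. For every interval $J$,
$$\sum_{\substack{I\subseteq J\text{ dyadic}\\|I|\ge2}}\alpha_z(I)=\sum_{\mu\in J}\min(\eta,\beta_z(\mu))-\sum_{I\text{ maximal dyadic in }J}\psi_z(I).\tag{2}$$

Each $\mu\in[b-1]$ is the last point of the left half of exactly one dyadic interval, which we call $I^\mu$. Put $\alpha(\mathrm{root})=0$. For other $v$, let $\alpha(v)$ be the maximum of $\alpha_z(I^{|v|})$ over all $z\in T$ having $v$ as a prefix. Define
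$$\omega(v)=\lfloor\beta(v)/\gamma\rfloor+\lceil\alpha(v)/\gamma\rceil .$$
Then (i) holds, and $\omega(v)\le6R+3\ell\le8R$. The time bound follows from $|T|\le bd/\theta$.

(ii) By (1), the floors sum to at most $3d/\gamma$. To bound the ceilings, fix a segment with last node $z$, and let $J$ be its set of positive depths.

At most $2\ell$ of its non-root nodes $v$ have $I^{|v|}\not\subseteq J$, since at most two dyadic intervals of each length meet $J$ without lying in it. Each such node contributes at most $3\ell$. Over all segments this gives at most $12\ell^2d/\theta=d/\gamma$.

For each remaining node, $\alpha(v)=\alpha_z(I^{|v|})$. Indeed, every descendant of $v$ in $T$ is a prefix or an extension of $z$. By (2), these values sum to at most $\beta_z(J)$. At most $\ell\beta_z(J)/\eta\le\beta_z(J)/\gamma$ of them are nonzero, so their ceilings contribute at most $2\beta_z(J)/\gamma$. Over all segments this is at most $6d/\gamma$.

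The total weight is therefore at most $10d/\gamma=60Rd/\theta$.

(iii) Let $z$ be the leaf, and let $v$ be the first node of its segment with $c(v)\le4\theta$. If $v$ begins the segment, then $\omega(v)\ge6R$.

Otherwise the parent of $v$ has count above $4\theta$, and $c(\bar v)<\theta$. Hence $c(v)>3\theta$. For $J=\{|v|+1,\dots,|z|\}$ we get $\beta_z(J)=c(v)-c(z)>\theta$. Since $\gamma\le\eta$, every $x\ge0$ satisfies $\gamma\lfloor x/\gamma\rfloor\ge x-\min(\eta,x)$. Combining this with (2) gives
$$\gamma\sum_{u\text{ a prefix of }z,\ |u|\in J}\omega(u)\ \ge\ \beta_z(J)-2\ell\eta\ >\ \theta/2\ =\ 3R\gamma .$$
All these nodes lie below $v$, so their counts are at most $4\theta$. ∎

### 5.3 Two Black-Box Conversions

The first conversion builds sequence encodings for large sets from those for small sets.

**Theorem 12.** *Let $b$ and $\theta$ be powers of two, $2\le\theta\le d\le2^b$, $w\le b$ and $C\ge1$. Suppose $w'=\lceil w/R\rceil$ satisfies $2^{w'}\ge8Rb$. Assume that for every $k\le4\theta$ there are efficient $(b,k,w)$- and $(b,k,w')$-sequence encodings of lengths at most $Ckw$ and $Ckw'$, respectively. Then there is an efficient $(b,d,w)$-sequence encoding of length*
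$$O(Cdw)+\frac{db}{\theta}\cdot2^{O((\log\log(Cdb))^6)}.$$

*Proof.* Take $T$ and $\omega$ from Section 5.2. View each label as a polynomial of degree less than $R$ over $\mathbb F_{2^{w'}}$. Fix distinct field elements $a_{\mu,j}$ for $0\le\mu<b$ and $1\le j\le8R$.

*First payload.* At each non-root $u\in T$, place the ladder of $S_{\bar u}$, built from the $(b,2^j,w)$-sequence encodings with $2^j\le\theta$. Its size is $O(Cw\beta(u))$. By (1), the total size is $O(Cdw)$.

*Second payload.* At each $v\in T$, place $8R$ blocks of the $(b,4\theta,w')$-sequence encoding. Block $j$ holds:

- $\bot$, if $j>\omega(v)$;
- $\top$, if $j\le\omega(v)$ and $c(v)>4\theta$;
- otherwise, the set $S_v$ with each label replaced by its value at $a_{|v|,j}$.

Its size is $O(C\theta w'\omega(v))$. By Lemma 11(ii), the total size is $O(CRdw')$. This is $O(Cdw)$, since $w'\ge2$ implies $Rw'\le2w$.

Both families of payloads are monotone, the second by Lemma 11(i). Store each by Theorem 10, with $K=\lfloor d/\theta\rfloor$ and $e=w$. This gives the stated length.

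*Decoding.* We recover $T$ exactly, and each family with at most $w$ errors. Every ladder tolerates $w$ errors. So we learn $\mathrm{seq}(S_{\bar u})$ for each non-root $u\in T$ with $\bar u\notin T$. The subtrees of these siblings and of the leaves of $T$ partition $\{0,1\}^b$. It remains to find $\mathrm{seq}(S_z)$ for each leaf $z$.

Let $v$ lie on the segment ending at $z$. In key order, $S_v$ consists of $S_z$, preceded and followed by the sets $S_{\bar u}$ for the nodes $u$ strictly below $v$ on the segment. Their sizes are now known. Whenever block $j$ at $v$ decodes to a sequence, delete the corresponding initial and final entries, and call the result a *report*. A block that is decoded correctly gives either no report or a true one, which lists the values at $a_{|v|,j}$ of the labels in $\mathrm{seq}(S_z)$.

At most $w/(w'+1)<R$ blocks are decoded wrongly. By Lemma 11(iii), there are more than $2R$ true reports and fewer than $R$ false ones, and they concern distinct evaluation points. The most common report length is thus $c(z)$. Discard reports of any other length. True reports outnumber false ones by more than $R$, so Reed–Solomon decoding at each position recovers the label there.

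The blocks of all nodes have total length $O(bCdw)$, and each is processed once. Hence the algorithms are efficient. ∎

The second conversion handles small sets with long labels, using an encoding for a small universe.

**Lemma 13.** *Suppose $d^2\le g\le w$, $2^g\ge3w$ and $C\ge1$. An efficient $(2^g,d,g)$-encoding of length at most $Cdg$ gives an efficient $(b,d,w)$-sequence encoding of length $O(Cdw)$.*

*Proof.* Let $k=\lceil w/g\rceil\le2w/g$. Encode each label by a Reed–Solomon code of dimension $k$ and length $3k$ over $\mathbb F_{2^g}$. Let $A_i$ be the set of symbols that occur in position $i$. These sets are monotone in $S$. Store each by the given encoding, in $O(Cdw)$ bits overall.

Form a table containing $|S|$ and, for each element in key order and each $i$, the rank of its $i$th symbol in $A_i$. The table has $O(kd^2)=O(w)$ bits. Store it by Proposition 3(b) with $e=w$, in $O(dw)$ bits.

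After $w$ errors, the table is recovered exactly, and fewer than $k$ of the sets $A_i$ are decoded wrongly. So we obtain the codeword of each label, in key order, with fewer than $k$ wrong or missing symbols. The code has distance $2k+1$ and corrects them. ∎

### 5.4 Encodings of Optimal Length

**Theorem 14.** *For all $b\ge1$ and $1\le d\le2^b$, there is an efficient $(2^b,d,b)$-encoding of length $O(db)$.*

*Proof.* We may round $b$ up to a power of two. Let $\mathsf A(b,C)$ be the statement that such encodings exist with length at most $Cdb$ for every $d\le2^b$. Put
$$\theta_1=2^{\ell^7},\qquad\theta_2=2^{\lceil\log\ell\rceil^7},\qquad g=g(b)=16\theta_2^2 .$$
We claim that $\mathsf A(g,C)$ implies $\mathsf A(b,c_0C)$ for an absolute constant $c_0$, provided $b$ is large in terms of $C$.

Let $w_0=b$, $w_1=\lceil w_0/R\rceil$ and $w_2=\lceil w_1/R\rceil$. For large $b$ we have $g\le w_2$, $2^g\ge3b$ and $2^{w_2}\ge8Rb$. We obtain $(b,d,w)$-sequence encodings of length $O(Cdw)$ in three ranges.

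1. For $d\le4\theta_2$ and $w\in\{w_0,w_1,w_2\}$, apply Lemma 13.
2. For $4\theta_2<d\le4\theta_1$ and $w\in\{w_0,w_1\}$, apply Theorem 12 with $\theta=\theta_2$ to the first range. Here $\log\log(Cdb)=O(\log\ell)$. The additive term is $(db/\theta_2)2^{O(\log^6\ell)}\le db/R\le dw$.
3. For $4\theta_1<d\le2^b$ and $w=b$, apply Theorem 12 with $\theta=\theta_1$ to the first two ranges. Here $\log\log(Cdb)=O(\ell)$. The additive term is $(db/\theta_1)2^{O(\ell^6)}\le db$.

Labelling each key by itself proves the claim.

Now $\log\log g(b)=O(\log^{(3)}b)$. The fifth iterate of $g$ is therefore at most $2^{\mathrm{poly}(\log^{(6)}b)}\le\log^{(4)}b$ for large $b$. At that size, exhaustive search finds the encodings of Theorem 5 in time $O(b)$. Five applications of the claim give $\mathsf A(b,O(1))$. They are valid once $b$ exceeds an absolute constant, because $g(b)\to\infty$. Smaller $b$ are handled directly by exhaustive search. ∎

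Theorem 14 is optimal when $d\le n^{1-\Omega(1)}$. One more reduction covers denser sets.

**Theorem 15.** *For all $n\ge2$, $1\le d\le n$ and $r\ge0$, there is an $(n,d,r)$-encoding of length*
$$t=O\bigl(d\log(2n/d)+dr\bigr).$$
*Given $n,d,r$, it is encoded and decoded deterministically in time $t\cdot\mathrm{polylog}\,n$.*

*Proof.* We may assume $n=2^b$. Put $L=\lceil\log(2n/d)\rceil$. By Proposition 3(a), it suffices to correct $L$ errors with length $O(dL)$.

Suppose the theorem holds, with constant $C\ge1$ in the length, for all universes of size $2^{b'}$ with $b'\le2\ell^7$. We prove it for $b$ with constant $O(C)$, when $b$ is large in terms of $C$.

If $d\le\sqrt n$, then $L\ge b/2$, and Theorem 14 with repetition suffices. Otherwise $d\ge\zeta:=2^{\ell^7}$. Choose a power of two $K$ with $d/(2\zeta)<K\le d/\zeta$. Split $[n]$ into $K$ parts of size $n'=n/K\le\zeta2^L$.

For every $k\le n'$, there is an efficient $(n',k,L)$-encoding of length $O(Ck(\log(2n'/k)+L))$. If $L\ge\ell^7$, then $\log n'\le2L$, and this follows from Theorem 14 with repetition. Otherwise $\log n'\le2\ell^7$, and it follows from our supposition.

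Take the complete binary tree with $K$ leaves. At leaf $i$, place the ladder of the $i$th part of $S$, built from these encodings. The other payloads are zero. If the part has $c_i>0$ elements, its ladder has size $O(Cc_i(\log(2n'/c_i)+L))$. With $\bar c=d/K$,
$$c_i\log\frac{2n'}{c_i}=c_i\log\frac{2n}{d}+c_i\log\frac{\bar c}{c_i}\le c_iL+\bar c .$$
So the total payload size is $O(CdL)$. Theorem 10 with $e=L$ gives length
$$O(CdL)+(d/\zeta)\,b\,2^{O(\ell^6)}=O(CdL).$$
Each ladder is received with at most $L$ errors, so $S$ is recovered.

After five steps of this recursion, every remaining universe has size $2^{b'}$ with $b'\le\mathrm{poly}(\log^{(5)}b)\le\log^{(4)}b$, for large $b$. We stop earlier at any universe of constant size. In both cases we use Theorem 5, exhaustive search and repetition. Only a bounded number of constructions are composed, so the final constant is absolute and the running time is as claimed. ∎

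## 6 Applications

*History-independent storage.* Theorem 15 and Proposition 4 determine the space needed for the storage problem of Section 1.

**Corollary 16.** *For all $n\ge2$, $1\le d\le n$ and $r\ge0$, a deterministic algorithm maintains a set of at most $d$ elements of $[n]$ under insertions on $t=O(d\log(2n/d)+dr)$ bits of write-once memory. It keeps no other state between operations. In the absence of faults, the memory depends only on the current set. The set remains recoverable if at most $r$ memory positions are faulty. Inserting an element or listing the set takes time $t\cdot\mathrm{polylog}\,n$. Among deterministic history-independent schemes, the space is optimal up to a constant factor.*

*Proof.* Let $f$ be the encoding of Theorem 15. Omit the coordinates in which $f(\emptyset)$ is one, since they are constant. To insert $x$, decode $S$, compute $f(S\cup\{x\})$, and write its ones. By monotonicity, every position that is not faulty then agrees with $f(S\cup\{x\})$. The lower bound is Proposition 4. ∎

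*Limitations.* The constants are very large. Each insertion recomputes the encoding, whereas the larger scheme of [11] has polylogarithmic amortized insertion time. We do not know whether that insertion time can be combined with optimal space. Finally, our encodings are not unions of fixed columns, so they do not yield explicit optimal list disjunct matrices.
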